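# A SHARP THRESHOLD FOR THE CONVERGENCE OF THE ITERATES OF GENERALIZED LOGARITHMIC BARRIER METHODS FOR LO

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Ghami, Ivanov, Roos and Steihaug analyzed a primal-dual method for linear optimization (LO) whose barrier function has a growth parameter $p\in[0,1]$. The order of their iteration bounds does not depend on $p$. We determine how far their result can be strengthened to convergence of the sequence of all iterates, for step sizes that are bounded away from zero and do not exceed their default step. For $p=1$ the iterates always converge. For $p<1$ and a fixed update parameter $\theta$, there is an explicit critical value $\tau^*=\Theta\big((\log n)^{(1+p)/(1-p)}\big)$ of the proximity threshold $\tau$, sharp up to a factor $1+o(1)$ as $n\to\infty$. Below it, the iterates converge on every problem and from every start in the neighborhood. Above it, *every* problem with more than one optimal solution has an open set of starts from which they do not converge. For the standard central start, the critical order of $\tau$ is $n$.

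**AMS Subject Classification:** 90C05, 90C51

**Key Words:** linear optimization, primal-dual interior-point algorithm, kernel function, large-update method, convergence of iterates

## 1. Introduction

Kernel functions, developed by Peng et al [11] and Bai et al [1], give a large family of polynomial interior-point methods (IPMs) for the pair of problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $n\ge2$. A complexity bound for such a method controls the duality gap. If the optimal solution is not unique, it leaves open whether the iterates themselves converge.

For the classical Newton direction much is known. Güler and Ye [7] showed that accumulation points of sufficiently centered iterates are strictly complementary. Tapia et al [13] proved convergence under conditions on the centering parameters and step sizes. Gonzaga and Tapia [6] proved that the Mizuno–Todd–Ye iterates converge to the analytic center of the optimal set; see also Bonnans and Gonzaga [3].

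The negative results closest to ours concern long affine-scaling steps (Hall and Vanderbei [8], Bruin et al [4]) or a specially constructed barrier (Bolte and Pauwels [2]). The failure found here occurs in a polynomial method with a convergent central path. It persists for arbitrarily small steps, and it affects every problem whose optimal solution is not unique. We know of no published result of this kind.

### 1.1. Barrier Function and Results

El Ghami et al [5] use the barrier function

$$\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \psi(t)=\frac{t^{1+p}-1}{1+p}-\log t,\qquad p\in[0,1].$$

Their algorithm multiplies the barrier parameter by $1-\theta$ and then takes damped steps until $\Psi\le\tau$. For all $p$ they obtain $O(n\log\frac n\epsilon)$ iterations for large updates ($\theta=\Theta(1)$, $\tau=O(n)$) and $O(\sqrt n\log\frac n\epsilon)$ for small updates ($\theta=\Theta(1/\sqrt n)$, $\tau=\Theta(1)$). Their experiments favor $p=1$, but their theory does not distinguish it.

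Convergence of the iterates does distinguish it. For $p<1$ define

$$\tau^*=\frac1{1+p}\left(\frac{(1-p)\log n}{2(1+p)\left((1-\theta)^{(p-1)/2}-1\right)}\right)^{\frac{1+p}{1-p}}. \tag{1}$$

We prove the following for strictly feasible problems, starts with $\Psi\le\tau$, and the step sizes (4) below, which include the default step of [5].

1. If $p=1$, the iterates always converge to the analytic center of the optimal set (Theorem 7). For $p<1$ the same holds for small-update methods when $n$ is large (Corollary 9).
2. Fix $p<1$, $\theta$ and $\eta\in(0,1)$, and let $n$ be large. If $\tau\le(1-\eta)\tau^*$, the iterates always converge. If $\tau\ge(1+\eta)\tau^*$, every problem with more than one optimal pair has an open set of starts from which they do not (Theorem 12).
3. The latter conclusion also holds for all $n\le10^{10}$ when $p=0$, $\theta=0.99$ and $\tau=1$, one of the parameter settings tested in [5] (Corollary 13).
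4. Fix $p<1$ and $\theta$, and start from the all-one vectors. The iterates converge on every problem if $\tau\le c_1n$. If $\tau\ge c_2n$, $8\theta\tau>1$ and $n\ge4$, the default-step iterates fail to converge on a problem with two constraints. Here $c_1,c_2>0$ are constants (Corollary 9 and Theorem 15).

The cause is that, for $p<1$, a product $x_is_i$ above a critical size does not return to the level of the others. This resembles the survival of supercritical droplets in the theory of Lifshitz and Slyozov [10], although we use no result from it.

Section 2 describes the algorithm, and Section 3 gives estimates for one inner iteration. Section 4 derives criteria for convergence and divergence. The threshold (1) is established in Section 5. Section 6 contains the examples, and Section 7 closes with some remarks.

## 2. Preliminaries

We assume that (P) and (D) are strictly feasible. Products, quotients and scalar functions of vectors are taken coordinatewise. We write $\mathbf e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$.

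### 2.1. The Central Path

For each positive vector $\omega$ there is a unique strictly feasible pair with $xs=\omega$. The choice $\omega=\mu\mathbf e$ gives the $\mu$-center $(x(\mu),s(\mu))$. As $\mu\to0$ it converges to an optimal pair $(x^c,s^c)$, the analytic center of the optimal set. See Roos et al [12] for these facts.

### 2.2. The Search Direction

Put $w=xs/\mu$, $v=\sqrt w$ and $\delta=\frac12\|\nabla\Psi(v)\|$. The direction of [5] solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{2}$$

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and $d_x+d_s=-\nabla\Psi(v)$. The default step size is

$$\tilde\alpha=\frac1{2(4\delta+1)^2}.$$

By Lemma 14 and the proof of Theorem 15 in [5], a step of size $0<\alpha\le\tilde\alpha$ is strictly feasible and satisfies

$$\Psi(v^+)\le\Psi(v)-\alpha\delta^2. \tag{3}$$

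A superscript $+$ always denotes the value after a step.

### 2.3. The Algorithm and Its Runs

---

**Input:** $\tau>0$, $\theta\in(0,1)$, and a strictly feasible $(x,y,s)$ with $\Psi(\sqrt{xs})\le\tau$.

Set $\mu:=1$ and repeat the following *outer iteration*.

1. *Update:* $\mu:=(1-\theta)\mu$.
2. *Inner loop:* while $\Psi(\sqrt{xs/\mu})>\tau$, solve (2) and take the *step* $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

---

Figure 1: The algorithm of [5] without its stopping test

The *standard start* is $x=s=\mathbf e$. A *run* is an infinite sequence generated by Figure 1, including all inner iterates, in which

$$0<\alpha\le\tilde\alpha\ \text{ in every step},\qquad \inf\alpha>0. \tag{4}$$

A run *converges* if its pairs $(x,s)$ converge. The *length* of a set of steps is the sum of their step sizes.

The sublevel sets of $\Psi$ are compact. By (3), $w$ therefore stays in a compact subset of the open positive orthant. In particular $\delta$ is bounded, so $\tilde\alpha$ and every fixed fraction of it satisfy (4).

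Since $\delta$ is bounded away from zero while $\Psi\ge\tau$, the number of steps per inner loop is bounded along a run. A run has infinitely many steps, because otherwise $w$ would be unbounded. Constants in terms $O(\mu)$ may depend on the problem and the run.

## 3. Properties of the Inner Iteration

Let $q=(1+p)/2\in[\frac12,1]$ and $R=1/(1-\theta)$. An update replaces $w$ by $Rw$. Define

$$h(t)=t^q-1,\qquad g(t)=\frac{h(t)}t,\qquad \phi(t)=\psi(\sqrt t),\qquad F_\alpha(t)=t-\alpha h(t).$$

Then $\Psi=\sum_i\phi(w_i)$, $\phi'=g/2$, $\nabla\Psi(v)=g(w)v$ and $h(t)\le q(t-1)$. Let $W_\tau>1$ solve $\phi(W_\tau)=\tau$. We write $w_{\max}$ for the largest coordinate of $w$, $\bar w$ for the mean, and $\sigma=\|w-\bar w\mathbf e\|$.

One of $v_i^p$ and $1/v_i$ is at most $1$, and they differ by at most $2\delta$. So both are at most $2\delta+1$, and (4) gives

$$\alpha\le\tfrac12,\qquad \alpha\delta\le\tfrac1{32},\qquad\alpha\delta^2\le\tfrac1{32},\qquad \alpha w_i^p\le\tfrac12,\qquad\alpha\le\tfrac12v_i. \tag{5}$$

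The function $F_\alpha$ is convex, $F_\alpha(1)=1$, and $\frac13\le F_\alpha'\le1$ on $[\frac{15}{16},\infty)$.

**Lemma 1.** *Each step satisfies $w^+=F_\alpha(w)+r$, where $r=\alpha^2d_xd_s$. Moreover,*

$$\sum_i(r_i)_+=\sum_i(-r_i)_+\le\frac\alpha{32},\qquad w_i^+\le\Big(v_i-\frac\alpha2\psi'(v_i)\Big)^2 .$$

*Proof.* Expand $w^+=(v+\alpha d_x)(v+\alpha d_s)$. Orthogonality gives $\mathbf e^Tr=0$. Also $d_{xi}d_{si}\le\frac14\psi'(v_i)^2$, which gives the last inequality. Summing these bounds yields $\sum_i(r_i)_+\le\alpha^2\delta^2\le\alpha/32$. □

**Lemma 2.** (a) *The inequality $w\ge\frac{15}{16}\mathbf e$ is preserved by steps and updates, and it eventually holds in every run.*

(b) *The inequality $D:=\sum_i(1-w_i)_+\le\frac1{16}$ is preserved too. It implies $\sum_{i:\,w_i<1}\phi(w_i)\le\frac1{960}$.*

*Proof.* For $t\le\frac{15}{16}$ we have $h(t)\le-\frac1{32}$. Hence $w_i\le\frac{15}{16}$ implies $w_i^+\ge w_i$. If $w_i\ge\frac{15}{16}$, then $w_i^+\ge F_\alpha(\frac{15}{16})-\frac\alpha{32}\ge\frac{15}{16}$. Updates multiply $w$ by $R>1$, so (a) follows.

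For $t<1$ we have $1-F_\alpha(t)\le(1-\frac\alpha2)(1-t)$, and for $t\ge1$ we have $F_\alpha(t)\ge1$. Thus $D^+\le(1-\frac\alpha2)D+\frac\alpha{32}\le\frac1{16}$. Updates do not increase $D$. Finally, $\phi(t)\le(1-t)^2/(4t)$ for $t\le1$, so the sum in (b) is at most $\frac4{15}D^2$. □

**Lemma 3.** *Let $W\ge1$ and $w\le W\mathbf e$. Then*

$$\frac{n(\bar w-1)^2}{8W^2}\le\Psi\le4\delta^2w_{\max}^{1-q}. \tag{6}$$

*Each step satisfies*

$$\alpha\le\frac{w_{\max}^{1-q}}{8\Psi},\qquad \bar w^+-1\ge(1-q\alpha)(\bar w-1). \tag{7}$$

*Proof.* On $(0,W]$ we have $|\phi'(t)|\ge\frac q2W^{q-2}|t-1|$. Hence $\phi(t)\ge(t-1)^2/(8W^2)$, and the Cauchy–Schwarz inequality gives the left half of (6).

With $u=t^q$, the inequality $\log u\ge1-1/u$ gives

$$\phi(t)=\frac{u-1-\log u}{2q}\le\frac{(u-1)^2}u=t^{1-q}\psi'(\sqrt t)^2 .$$

This proves the right half of (6) and, with (5), the first part of (7). The second part follows from $\mathbf e^Tr=0$ and $h(t)\le q(t-1)$. □

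### 3.1. Decrease of a Single Coordinate

For $p<1$ define

$$G(t)=\frac{t^{1-q}}{1-q}\quad(t>0),\qquad H(t)=G(t)+\frac1q\log h(t)\quad(t>1),$$

and put $H(t)=-\infty$ for $t\le1$. These two functions bound the motion of a coordinate from both sides, whatever the data $A,b,c$ are.

**Lemma 4.** *If $p<1$, each step satisfies*

$$G(w_i^+)\ge G(w_i)-\alpha,\qquad H(w_i^+)\le H(w_i)-\alpha.$$

*In particular, no step increases $\max\{w_i,1\}$.*

*Proof.* Write $t=w_i$ and $t^+=w_i^+$. For the first inequality we may assume $t^+<t$. Lemma 1 gives $t-t^+\le\alpha(t^q-\frac{31}{32})$. By (5),

$$(t^+)^q\ge t^q\,\frac{t^+}t\ge t^q-\alpha t^p\ge t^q-\tfrac12 .$$

Therefore $G(t)-G(t^+)\le(t-t^+)(t^+)^{-q}\le\alpha$.

For the second inequality put $u=v_i-\frac\alpha2\psi'(v_i)$, so that $t^+\le u^2$. If $v_i\le1$, then (5) gives $0<u\le v_i+\frac14(1-v_i^2)\le1$, and both sides equal $-\infty$.

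If $v_i>1$, then $0<\psi'(v_i)\le2(v_i-1)$, so $1<u<v_i$. For $z\in[u,v_i]$,

$$\frac d{dz}H(z^2)=2z^{-p}+\frac{2z^p}{z^{1+p}-1}\ge\frac{2z}{z^{1+p}-1}=\frac2{\psi'(z)}\ge\frac2{\psi'(v_i)} .$$

Integration gives $H(t)-H(u^2)\ge\alpha$. □

### 3.2. Behavior Near the Optimal Set

If the optimal solution is not unique, $r$ need not tend to zero. The next lemma bounds it by the spread of $w$. It is a variant of the estimate of the affine-scaling direction in Ye et al [14], and part (a) is due to Güler and Ye [7].

**Lemma 5.** *Along every run:*

(a) *$\max\{x_i,s_i\}$ is bounded away from zero for each $i$;*

(b) *$\|r\|\le\frac\alpha{16}\|z\|+O(\mu)$, where $z=(g(w)-g(\bar w)\mathbf e)\,v$.*

*Proof.* By Hoffman's theorem [9], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. The duality gap is $O(\mu)$, so each iterate is within $O(\mu)$ of some optimal pair $(x^*,s^*)$. Since $x^*s^*=0$, we get $\min\{x_i,s_i\}=O(\mu)$. Now (a) follows from $x_is_i=\mu w_i$.

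Let $\Pi$ be the orthogonal projection onto $\{vu/x:Au=0\}$. Put $a=v(x-x^*)/x$ and $a'=v(s-s^*)/s$. Then $\Pi a=a$, $\Pi a'=0$ and $(v-a)(v-a')=0$. Hence

$$\rho:=a+a'-v=\frac{aa'}v=\frac{(x-x^*)(s-s^*)}{\mu v}=O(\mu).$$

If $s_i^*=0$, then $a_i'=v_i$ and $a_i=\rho_i$, so $(\Pi v)_i=a_i-(\Pi\rho)_i=O(\mu)$. We have $d_x=-\Pi z-g(\bar w)\Pi v$ and $\|d_s\|\le2\delta$. Thus

$$|d_{xi}d_{si}|\le2\delta|(\Pi z)_i|+O(\mu).$$

If $x_i^*=0$, the same argument gives this bound with $I-\Pi$ in place of $\Pi$. Therefore $\|d_xd_s\|\le2\delta\|z\|+O(\mu)$, and (5) gives (b). □

**Lemma 6.** *If $\sigma\to0$ along a run, the run converges to $(x^c,s^c)$.*

*Proof.* Put $a=x/x(\mu\bar w)$ and $a'=s/s(\mu\bar w)$. Then $aa'=w/\bar w\to\mathbf e$. Orthogonality gives $(a-\mathbf e)^T(a'-\mathbf e)=0$, that is, $\mathbf e^T(a+a')=2n$. Hence

$$\|\sqrt a-\sqrt{a'}\|^2=2n-2\mathbf e^T\sqrt{aa'}\to0 .$$

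So $a,a'\to\mathbf e$, and the run has the same limit as the central path. □

## 4. Analysis of the Algorithm

### 4.1. Convergence

We begin with the classical kernel. The result is in the spirit of [3] and [6], and it serves as the benchmark for $p<1$.

**Theorem 7.** *If $p=1$, every run converges to $(x^c,s^c)$, for all $\theta$ and $\tau$.*

*Proof.* Here $z=(w-\bar w\mathbf e)/(\bar wv)$. By Lemma 2(a), eventually $\|z\|\le2\sigma/\bar w$. Lemmas 1 and 5 then give

$$\sigma^+\le\Big(1-\alpha+\frac\alpha{8\bar w}\Big)\sigma+O(\mu),\qquad \bar w^+=\Big(1-\alpha+\frac\alpha{\bar w}\Big)\bar w .$$

Since $\alpha/\bar w$ is bounded away from zero, $\sigma^+/\bar w^+\le\kappa\,\sigma/\bar w+O(\mu)$ for some fixed $\kappa<1$. Updates leave $\sigma/\bar w$ unchanged. So $\sigma\to0$, and Lemma 6 applies. □

For $p<1$ and small $\tau/n$, it is enough that $w$ is bounded by a constant at the beginning of one outer iteration.

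**Theorem 8.** *Let $p<1$, $\bar\theta\in(0,1)$ and $K\ge2$. There is $c_1=c_1(p,\bar\theta,K)>0$ with the following property. If $\theta\le\bar\theta$, $\tau\le c_1n$, and $w\le K\mathbf e$ at the beginning of some outer iteration, then the run converges to $(x^c,s^c)$.*

*Proof.* Put $\Lambda=2/(1-\bar\theta)$ and $W=K\Lambda^2$. Let $J$ be the least integer with $R^J\ge2$, so that $R^J\le\Lambda$. From the given moment on, group the outer iterations into blocks of $J$. Call a block *good* if $w\le W\mathbf e$ throughout it. Call a step *high* if it begins with $w_{\max}>2$.

*High steps have bounded length.* Choose $t_0\in(1,2)$ with $H(t_0)=H(2)-\frac12$, and put

$$Z=H(\max\{w_{\max},t_0\})-H(t_0),\qquad C=\max_{t_0\le t\le W}tH'(t).$$

In a good block $0\le Z\le C\log W$, and each update raises $Z$ by at most $C\log R$. By Lemma 4 no step raises $Z$, and a high step lowers it by at least $\alpha$. So the high steps of a good block have length at most $L:=2C\log W$.

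*Good blocks are long.* Put $\beta=W\sqrt{8c_1}$, and assume $\beta\le\frac12$. By (6), the number $M=\bar w-1+2\beta$ lies in $[\beta,3\beta]$ at the beginning and end of each outer iteration of a good block.

An update adds $(R-1)\bar w\ge(R-1)/2$ to $M$, and so multiplies it by at least $1+(R-1)/(6\beta)$. By (7), a step multiplies it by at least $1-q\alpha\ge\exp(-2\alpha)$. If $T$ is the length of the block, then

$$3\exp(2T)\ge\Big(1+\frac{R-1}{6\beta}\Big)^J\ge\frac{\log2}{6\beta}.$$

We can therefore choose $c_1$ so small that every good block satisfies

$$T>L,\qquad \Lambda\exp\Big(L\sqrt W-\frac{T-L}4\Big)\le\frac12. \tag{8}$$

*All blocks are good.* The first block is good by Lemma 4. Since $T>L$, a good block contains a moment with $w\le2\mathbf e$. From that moment to the end of the next block, $w\le2\Lambda^2\mathbf e$. So the next block is good as well.

*The spread contracts.* Eventually $w\ge\frac{15}{16}\mathbf e$. For $t\ge\frac{15}{16}$ we have

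$$|g'(t)|=\frac{|1-(1-q)t^q|}{t^2}\le\frac87 ,$$

so $\|z\|\le\frac87\sqrt{w_{\max}}\,\sigma$. On $[\frac{15}{16},w_{\max}]$ the map $F_\alpha$ has Lipschitz constant $1-\alpha qw_{\max}^{q-1}$. Since $\sigma^2=\frac1{2n}\sum_{i,j}(w_i-w_j)^2$, Lemma 5 yields

$$\sigma^+\le\Big(1-\alpha qw_{\max}^{q-1}+\frac\alpha{14}\sqrt{w_{\max}}\Big)\sigma+O(\mu).$$

For a high step the factor is at most $\exp(\alpha\sqrt W)$. For any other step it is at most $1-\alpha\sqrt2\,(\frac14-\frac1{14})\le\exp(-\alpha/4)$. An update multiplies $\sigma$ by $R$.

A block has a bounded number of steps. By (8), each late block thus takes $\sigma$ to at most $\frac12\sigma+O(\mu)$. Hence $\sigma\to0$ along the whole run, and Lemma 6 applies. □

**Corollary 9.** *Let $p<1$ and $\theta\le\bar\theta<1$.*

(a) *If $\tau\le c_1(p,\bar\theta,2)\,n$, every run from the standard start converges to $(x^c,s^c)$.*

(b) *If $\tau\le\bar\tau$ and $n\ge n_0(p,\bar\theta,\bar\tau)$, every run converges to $(x^c,s^c)$.*

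*Proof.* Apply Theorem 8 with $K=2$ and $K=\max\{2,W_{\bar\tau}\}$, respectively. □

### 4.2. Divergence

We first show that one persistently dominant coordinate prevents convergence. We use the identity

$$g(t/\ell)-g(t)=\frac{(\ell^{1-q}-1)t^q-(\ell-1)}t. \tag{9}$$

**Lemma 10.** *Let $p<1$ and $8\theta\tau>1$, and suppose that $(x_1,s_1)$ is not constant on the optimal set. Suppose that, for some $\lambda>1$, a run satisfies $w_1\ge\lambda\max_{j>1}w_j$ at the end of every sufficiently late outer iteration. Then the run does not converge.*

*Proof.* Suppose that it converges to $(x^*,s^*)$. This pair is optimal, and $x^*+s^*>0$ by Lemma 5(a). In

$$r_i=w_i\cdot\frac{\alpha\Delta x_i}{x_i}\cdot\frac{\alpha\Delta s_i}{s_i}$$

all three factors are bounded, and one of the last two tends to zero. Hence $r\to0$.

*A linear relation.* Assume that some primal optimal $\hat x$ has $\hat x_1\ne x_1^*$; the dual case is symmetric. Every dual feasible $s$ satisfies $(\hat x-x^*)^Ts=0$. Also, $x_i^*=0$ implies $s_i^*>0$ and so $\hat x_i=0$. Substituting $s_i=\mu w_i/x_i$ gives

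$$\gamma^Tw\to0,\qquad \gamma_1\ne0, \tag{10}$$

where $\gamma_i=(\hat x_i-x_i^*)/x_i^*$ if $x_i^*>0$, and $\gamma_i=0$ otherwise.

*The other coordinates merge.* Consider only late iterates, so that $w\ge\frac{15}{16}\mathbf e$. Put $a=\min_{j>1}w_j$ and $u=\max_{j>1}w_j$. At the end of an outer iteration, $w_1-u\ge\frac{15}{16}(\lambda-1)$. An update increases this gap, and a step leaves at least one third of it, up to $o(1)$. Inner loops have a bounded number of steps, so $w_1-u$ is bounded below by a positive constant at all late iterates.

The ratio $\chi=(u-a)/(w_1-a)$ is unchanged by updates. Write $h[\cdot,\cdot]$ for divided differences, with $h[a,a]=h'(a)$. A step gives

$$\chi^+=\frac{1-\alpha h[a,u]}{1-\alpha h[a,w_1]}\,\chi+o(1).$$

As $h$ is strictly concave, the fraction is less than $1$. By compactness and the lower bounds on $\alpha$ and $w_1-u$, it is at most some fixed $\kappa<1$. Thus $\chi\to0$, and $u-a\to0$. By (10), $w_1/w_2$ converges along the whole run to a number $\ell\ge\lambda$.

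*The contradiction.* Each step satisfies

$$\frac{w_1^+}{w_2^+}=\frac{w_1}{w_2}\cdot\frac{1-\alpha g(w_1)}{1-\alpha g(w_2)}+o(1).$$

So $g(w_2)-g(w_1)\to0$ along the points at which steps begin. By (9), along these points

$$w_1^q\to\frac{\ell-1}{\ell^{1-q}-1}>1.$$

Each late step then lowers $w_1$ by $\alpha h(w_1)+o(1)$, which is bounded away from zero. Since the values of $w_1$ at which steps begin converge, a late inner loop cannot contain two steps.

On the other hand, Lemma 1 and (7) show that a step multiplies $w_{\max}$ by at least $1-\alpha w_{\max}^{q-1}\ge1-\frac1{8\tau}$. Every late outer iteration therefore multiplies $w_{\max}$ by at least $R(1-\frac1{8\tau})>1$. This contradicts the boundedness of $w$. □

The next lemma produces a dominant coordinate on every problem.

**Lemma 11.** *Let $p<1$. Let $1<B<U<U'$ satisfy $G(U')=G(U)+\frac12$ and*

$$\phi(U')+n\phi(B)+\tfrac1{960}\le\tau, \tag{11}$$

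$$G(RU)-G(W_\tau)\ge H(RB)-H(B). \tag{12}$$

*Every strictly feasible pair with*

$$U<x_1s_1<U',\qquad 1<x_js_j<B\quad(j>1) \tag{13}$$

*is an admissible start. Each run from it has $w_1\ge U$ and $w_j\le B$ for $j>1$ at the end of every outer iteration.*

*Proof.* Admissibility follows from (11). Initially $D=0$, so Lemma 2(b) applies throughout. We use induction on the outer iterations. After the update, $w_1\ge RU$ and $w_j\le RB$ for $j>1$.

Consider any moment of the inner loop at which $w_1\le W_\tau$. By the first inequality of Lemma 4, the steps so far in this loop have length at least $G(RU)-G(W_\tau)$. The second inequality and (12) then give $w_j\le B$ for all $j>1$. In particular, this holds when the loop ends.

By (11), $U'<W_\tau$. So at any moment with $w_1\le U'$, the previous paragraph, Lemma 2(b) and (11) give $\Psi\le\tau$. Consequently every step begins with $w_1>U'$. It ends with $G(w_1)>G(U')-\frac12=G(U)$. □

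## 5. The Threshold

Since $W_\tau^q\sim2q\tau$ as $\tau\to\infty$, definition (1) implies, for fixed $\kappa>0$ and $n\to\infty$,

$$(R^{1-q}-1)\,G(W_{\kappa\tau^*})=\big(\kappa^{(1-q)/q}+o(1)\big)\frac{\log n}{2q}. \tag{14}$$

The left side is, to leading order, the length needed to undo one update on the largest coordinate that the neighborhood admits. The length needed to recenter the other coordinates turns out to be $(\log n)/(2q)$. The threshold is where these two agree.

**Theorem 12.** *Fix $p\in[0,1)$ and $\theta,\eta\in(0,1)$. There is $n_0=n_0(p,\theta,\eta)$ such that the following holds for every strictly feasible pair of problems with $n\ge n_0$.*

(a) *If $\tau\le(1-\eta)\tau^*$, every run converges to $(x^c,s^c)$.*

(b) *If $\tau\ge(1+\eta)\tau^*$ and there is more than one optimal pair $(x,s)$, then there is a nonempty, relatively open set of admissible starts from which no run converges.*

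*Proof.* Here $o(1)$ refers to $n\to\infty$, uniformly in the problem, the run and $\tau$.

(a) Put $V=W_{(1-\eta)\tau^*}$. It tends to infinity and is bounded by a power of $\log n$. We have $w\le V\mathbf e$ at the beginning and end of each outer iteration. By Lemma 4, $w\le RV\mathbf e$ at all times.

We claim that every inner loop has length

$$T\ge(1-o(1))\frac{\log n}{2q}. \tag{15}$$

By (6), $|\bar w-1|\le n^{-1/2+o(1)}$ at the beginning and end of the outer iteration. Just after the update, $\bar w-1\ge(R-1)/2$. Fix $\nu\in(0,\frac12)$, and consider the steps made until $\bar w-1<n^{\nu-1/2}$ for the first time.

Before each of them, (6) gives $\Psi\ge n^{2\nu}/(8R^2V^2)$. Hence (7) gives $\alpha\le(RV)^3n^{-2\nu}=o(1)$. The second part of (7) now yields

$$n^{\nu-1/2}>\frac{R-1}2\exp\big(-(1+o(1))qT\big).$$

As $\nu$ can be arbitrarily small, (15) follows.

Let $u$ and $u'$ be the values of $\max\{w_{\max},2\}$ at the beginning and end of an outer iteration. If $u'>2$, Lemma 4 gives $H(u')\le H(Ru)-T$. Since $u\le V$,

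$$G(u')\le G(u)+(R^{1-q}-1)G(V)+\frac1q\log\frac{h(RV)}{h(2)}-T .$$

The logarithmic term is $O(\log\log n)$. By (14) and (15), the right side is at most $G(u)-1$ for large $n$. This cannot continue forever, so some outer iteration ends with $w\le2\mathbf e$. For large $n$ we also have $\tau\le c_1(p,\theta,2)\,n$, and Theorem 8 applies.

(b) Renumber the variables so that $(x_1,s_1)$ is not constant on the optimal set. Take

$$B=1+n^{-1/2},\qquad U'=W_{\tau-1},\qquad G(U)=G(U')-\tfrac12 .$$

Then $n\phi(B)\le n(B-1)^2/4=\frac14$, so (11) holds. Since $\tau\to\infty$, we have $U/W_\tau\to1$. By (14),

$$G(RU)-G(W_\tau)=(R^{1-q}-1+o(1))\,G(W_\tau)\ge\big((1+\eta)^{(1-q)/q}+o(1)\big)\frac{\log n}{2q}.$$

On the other hand, $h(B)\sim qn^{-1/2}$, so

$$H(RB)-H(B)=\frac{\log n}{2q}+O(1).$$

Hence (12), $B<U$ and $8\theta\tau>1$ hold for large $n$. The pairs satisfying (13) form a relatively open set, which is nonempty by Section 2.1. Lemmas 11 and 10, with $\lambda=U/B$, complete the proof. □

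The oscillation in (b) can be large. Take $\tau=\Theta(n)$ and the problem $\min\{\mathbf e^Tx:\mathbf e^Tx=n,\ x\ge0\}$. Here $s$ is a multiple of $\mathbf e$, so $x_1/x_2=w_1/w_2$.

For a run from (13), this ratio is at most $\frac{16}{15}W_\tau$ at the end of each inner loop. When the length of the loop first reaches $H(RB)-H(B)=o(G(W_\tau))$, Lemma 4 shows that the ratio is at least $(R-o(1))W_\tau$. So it varies by a factor of at least $\frac{15}{16}R-o(1)$ in every outer iteration.

## 6. Examples

### 6.1. A Practical Choice of Parameters

The experiments in [5] use $\theta=0.99$ and $\tau=1$. For $p=0$, formula (1) then gives $\tau^*=(\log n)/18$, which suggests that $\tau=1$ is too large in all practical dimensions. Lemma 11 confirms this without asymptotics.

**Corollary 13.** *Let $p=0$, $\theta=0.99$, $\tau=1$ and $n\le10^{10}$. Every strictly feasible pair of problems with more than one optimal pair has a nonempty, relatively open set of admissible starts from which no run converges.*

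*Proof.* Here $R=100$, $G(t)=2\sqrt t$ and $H(t)=2\sqrt t+2\log(\sqrt t-1)$. Take

$$\sqrt B=1+10^{-6},\qquad\sqrt U=2.85,\qquad\sqrt{U'}=3.1 .$$

Then $\phi(U')<0.97$ and $n\phi(B)\le\frac12n\cdot10^{-12}\le0.005$, which gives (11).

Since $\psi(3.15)>1$, the left side of (12) exceeds $2(28.5-3.15)=50.7$. Its right side equals $18(1+10^{-6})+2\log9000010<50.1$. After renumbering the variables, apply Lemmas 11 and 10. □

### 6.2. The Standard Start

By Corollary 9(a), divergence from the standard start requires $\tau=\Omega(n)$. We show that this order suffices. For $p<1$ define $\hat W$ and $c_2$ by

$$\big((\tfrac32)^{1-q}-1\big)\hat W^q=\tfrac35,\qquad c_2=\phi(\hat W). \tag{16}$$

For $p=0$ this gives $c_2<0.69$, so the choice $\tau=n$ is covered.

Since $(\frac32)^{1-q}-1\le\frac{1-q}2$, we have $\hat W^q>\frac1{1-q}\ge4^q$. Thus $\hat W>4$ and $c_2>\phi(4)>\phi(\frac{15}{16})$. It follows that

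$$w\ge\tfrac{15}{16}\mathbf e\ \text{ and }\ \Psi\ge c_2n\quad\Longrightarrow\quad w_{\max}\ge\hat W. \tag{17}$$

**Lemma 14.** *Let $p<1$, $\tau\ge c_2n$ and $w\ge\frac{15}{16}\mathbf e$. Then the inequality $w_1\ge\frac32\max_{j>1}w_j$ is preserved by steps and updates.*

*Proof.* This is clear for updates. Before a step, $w_1\ge\hat W$ by (17). For $j>1$, Lemma 1 gives

$$w_1^+-\tfrac32w_j^+\ge F_\alpha(w_1)-\tfrac32F_\alpha(\tfrac23w_1)-\tfrac{5\alpha}{64}=\alpha\Big(\big((\tfrac32)^{1-q}-1\big)w_1^q-\tfrac{37}{64}\Big).$$

The right side is positive by (16). □

**Theorem 15.** *Let $p<1$, $n\ge4$, $\tau\ge c_2n$ and $8\theta\tau>1$. For all sufficiently small $\zeta>0$, the run with the default step size from $x=s=\mathbf e$, $y=0$ does not converge on the problem*

$$\begin{aligned}\min\quad&\mathbf e^Tx\\ \text{s.t.}\quad&2x_1-x_2-2\zeta x_3=1-2\zeta,\\ &(1+\zeta)x_3+x_4+\dots+x_n=n-2+\zeta,\qquad x\ge0.\end{aligned}$$

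*Proof.* Adding half the first constraint to the second shows that the objective is $\frac32x_2$ plus a constant. For $0<\zeta<\frac12$, the primal optimal set is therefore the face $x_2=0$. On it, $x_1=\frac12-\zeta+\zeta x_3$ is not constant.

By Lemma 2(a), $w\ge\frac{15}{16}\mathbf e$ throughout. In view of Lemmas 14 and 10, it suffices to show that at some moment

$$w_1>\tfrac32\max_{j>1}w_j. \tag{18}$$

*The case $\zeta=0$.* We prove (18) for every infinite sequence of updates and default steps in which updates are made only when $\Psi\le\tau$, and steps only when $\Psi\ge\tau$. As in Section 2.3, $w$ stays in a compact set and there are infinitely many steps.

The system (2) splits into two blocks. In the second block $\Delta x_j=0$, so $r_j=0$ for $j\ge3$ and $w_3=\dots=w_n$. In the first block,

$$(\Delta x_1,\Delta x_2)=t\,(1,2),\qquad(\Delta s_1,\Delta s_2)=t'\,(2,-1),$$

where

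$$t=-\mu\,\frac{x_2h(w_1)+2x_1h(w_2)}{x_2s_1+4x_1s_2},\qquad t'=-\mu\,\frac{2s_2h(w_1)-s_1h(w_2)}{x_2s_1+4x_1s_2}.$$

Put $\ell=w_1/w_3$. We claim that

$$w_2\le w_3\le w_1,\qquad w_1+w_2\ge2w_3,\qquad s_1\le s_2 \tag{19}$$

holds up to and including the first moment with $\ell>\frac32$. It holds initially, and updates preserve it.

Suppose that (19) and $\ell\le\frac32$ hold before a step. By (17), $w_1\ge\hat W>4$, so $w_2\ge2w_3-w_1\ge w_1/3>1$. Hence $t,t'<0$. Thus $s_1$ decreases, $s_2$ increases, and

$$r_1=-r_2=2\alpha^2tt'/\mu>0 .$$

Since $F_\alpha$ is increasing and convex on $[1,\infty)$, (19) is preserved.

For such a step, (9), (16) and the concavity of $\ell^{1-q}$ on $[1,\frac32]$ give $g(w_3)-g(w_1)\ge(\ell-1)/(5w_1)$. Therefore

$$\ell^+>\ell\,\frac{1-\alpha g(w_1)}{1-\alpha g(w_3)}\ge\ell+\frac\alpha{5w_1}(\ell-1).$$

So $\ell>1$ after the first step. As $\alpha/w_1$ is bounded away from zero, $\ell-1$ then grows geometrically until $\ell>\frac32$. Together with (19), this gives (18).

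*Small $\zeta>0$.* Suppose that the runs for some sequence $\zeta_k\to0$ never satisfy (18). Pass to a diagonal subsequence along which, for each $j$, the $j$-th operation is eventually always an update or eventually always a step.

Both operations depend continuously on $\zeta$ and on the iterate. The runs therefore converge term by term to a sequence for $\zeta=0$ of the kind just considered. That sequence satisfies the strict inequality (18) after finitely many operations. So do the runs for large $k$, a contradiction. □

## 7. Concluding Remarks

The polynomial bounds of [5] hold for all $p\in[0,1]$. With the default step, they can be supplemented by convergence of the iterates throughout the large-update range only for $p=1$. For $p<1$ and fixed $\theta$, the guarantee extends to $\tau=(1+o(1))\tau^*$ for arbitrary starts in the neighborhood, and to a small constant multiple of $n$ for the standard start. The first limit is sharp including its constant, and the second is sharp in order.

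Our divergence results concern the sequence of all iterates, under the step-size condition (4). They do not decide what happens with longer line-search steps, or for the subsequence at the ends of the outer iterations. We also do not claim that they explain the iteration counts reported in [5]. The best constant for the standard start remains open.
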